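# Approximately Leximax Cohorts in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexicographically maximal (leximax) lottery for $m$ groups is usually computed by solving $m$ linear programs, whereas an approximately maximin lottery can be found in nearly linear time. Henzinger, Peale, Reingold, and Shen asked whether approximation can also make leximax cheaper. We show that it can, provided that a tolerance is allowed when deciding which of two groups is worse off.

For expected utilities in $[0,1]$, we deterministically compute a lottery in which no group can gain more than $\epsilon$ without a strict loss to a group that is at most $\epsilon$ better off. The same lottery is $\epsilon$-tradeoff leximax, in the sense of Henzinger et al., after each group's utility is shifted by a constant of size at most $\epsilon$. The algorithm makes $O(\epsilon^{-4}\log^4(m/\epsilon))$ calls to an exact weighted-welfare oracle, while an exact leximax lottery can require $m$ calls.

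For randomized cohort selection with nonnegative linear utilities, we obtain multiplicative versions of both guarantees in $\tilde O(N/\epsilon^4)$ arithmetic operations. Here $N$ is the size of the sparse input, and the range of the values enters only polylogarithmically. Finally, the shifts cannot be removed from the oracle bound: without them, a $\frac1{40}$-tradeoff leximax lottery can require $\Omega(m^{1/7})$ outcomes in its support.

## 1 Introduction

A committee or panel must often serve many overlapping groups at once. The maximin objective protects the worst-off group and is silent about the others. The leximax objective goes on to protect the second worst-off group, then the third, and so on. It gives every group a reason why it cannot have more: someone who is no better off would have to pay.

The two objectives appear to have very different costs. Multiplicative weights finds an $\epsilon$-approximate maximin lottery with $O(\epsilon^{-2}\log m)$ maximizations of a weighted sum of utilities. General algorithms for leximax lotteries, even approximate ones, solve a long sequence of optimization problems or rely on a high-accuracy solver.

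Henzinger, Peale, Reingold, and Shen [13] developed approximate notions of leximax that keep its interpretation in terms of tradeoffs. Their algorithm for cohort selection solves $m$ linear programs in both the exact and the approximate case. They left open whether an approximate notion admits a more efficient algorithm, and they proposed studying multiplicative error. We give a tradeoff guarantee that costs only a factor $\mathrm{poly}(\log m,1/\epsilon)$ more than approximate maximin, together with a multiplicative version.

### 1.1 Approximating the Tradeoff Guarantee

The definition in [13] compares sorted utility vectors. A gain of more than $\epsilon$ at some rank must come with a loss at a lower rank. It tolerates error in the size of a gain, but none in the order of the groups.

We allow the same tolerance in both places. Our solutions, which we call *$\epsilon$-tolerant leximax* (Definition 2), have two properties.

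- If a group gains more than $\epsilon$, then some group that was at most $\epsilon$ better off strictly loses. This holds for the true utilities.
- The definition of [13] holds after a constant of size at most $\epsilon$ is added to each group's utility. Such a shift changes no group's gain or loss between any two solutions.

The extra tolerance is necessary for our oracle bound. Theorem 13 shows that the unshifted definition requires polynomially many oracle calls, even for constant $\epsilon$.

### 1.2 Algorithms for Leximax Lotteries

The natural way to prove a tradeoff guarantee is to exhibit group weights with two properties. The weights should fall steeply as utility rises, and the solution should maximize weighted welfare up to an error below the smallest weight. Such weights span a range of about $m^{1/\epsilon}$. Standard first-order methods take time polynomial in this range.

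The two properties, however, need very different precision. The solution must be almost exactly optimal for the weights, but the weights only need to match the utilities to within about $\epsilon$. We show that high precision on just one side is cheap. Our algorithm runs in phases, each of which halves the welfare error. A single potential function measures the mismatch between weights and utilities, and it barely increases from one phase to the next. The running time is therefore quadratic in the *logarithm* of the range of the weights.

### 1.3 Our Contributions

All of our results concern lotteries and expected utilities.

1. For utilities in $[0,1]$, we find an additively $\epsilon$-tolerant leximax lottery with $O(\epsilon^{-4}\log^4(m/\epsilon))$ calls to an exact welfare oracle (Theorem 7(i)). Exact leximax can require $m$ calls.
2. For utilities in $[0,\rho]$ and maximin value at least 1, we obtain the multiplicative guarantee with $\tilde O(\min\{m,\rho\}/\epsilon^4)$ calls (Theorem 7(ii)). The factor $\min\{m,\rho\}$ is necessary.
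3. For the randomized cohort selection problem of [13], with any cohort size, we obtain the multiplicative guarantee in $\tilde O(N/\epsilon^4)$ arithmetic operations on inputs of size $N$ (Theorem 7(iii)).
4. We prove that unshifted $\frac1{40}$-tradeoff leximax lotteries can require support $\Omega(m^{1/7})$ (Theorem 13).

### 1.4 Related Work

Diana et al. [6] give oracle-efficient algorithms for a relaxed notion of lexicographic fairness, at a cost polynomial in the number of ranks considered. Hartman et al. [11] extend the definition of [13] to multiplicative error and achieve it by approximately solving $m$ successive constrained programs. García-Soriano and Bonchi [9] and Hartman et al. [12] reduce leximax lotteries to weighted welfare maximization in polynomial time, through sequences of linear programs.

Closest to our work, Abernethy, Schapire, and Syed [1, Lemma 1] show that a near-minimizer of $\sum_j\exp(-cu_j)$ is $\epsilon$-tradeoff leximax for $c=\Theta(\epsilon^{-1}\log m)$. This is a single convex program, but their guarantee requires solving it to additive error $m^{-\Theta(1/\epsilon)}$.

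Comparing groups by identity rather than by rank is the classical definition of max-min fairness in networks [3]. Kleinberg, Rabani, and Tardos [15] relax it by allowing the losing party to be somewhat better off, and our first property follows them. Hong et al. [14] use geometrically spaced utility levels, and Namyar et al. [18] combine such levels into one linear program with rapidly decreasing weights. We use the same kind of discretization, but never solve the resulting program accurately. Nearly linear time algorithms are known for $\alpha$-fair packing [5, 17]. There each agent's utility depends on a single variable, and the main guarantees concern the aggregate objective. To our knowledge, no earlier nearly linear time algorithm gives a tradeoff guarantee to every group under general nonnegative linear utilities.

Our algorithm is a method of multipliers [20] with Frank–Wolfe steps [8]. Its exponential penalties, variable step sizes, and lazy updates come from work on packing and covering [19, 10, 22]. Accepting a small permanent error at each of logarithmically many scales is an idea found in approximate matching [7] and in recursive regularization [2, 4]. In the dual, our task resembles finding an approximate stationary point of a nonsmooth convex function at a very small radius. The bounds stated for that problem in [16] are polynomial in the inverse radius, which would not suffice here.

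## 2 The Leximax Objective over Lotteries

There are $m$ groups and a finite set of outcomes. An outcome $C$ gives group $j$ utility $u_j(C)$. A solution $S$ is a lottery over outcomes, and $u_j(S)$ is the expected utility of group $j$. We write $u(S)$ for the utility vector and $u_{[i]}(S)$ for its $i$th smallest entry. A solution is *leximax* if its sorted utility vector is lexicographically maximal. Throughout, $z_+=\max\{z,0\}$.

**Definition 1 ($\epsilon$-tradeoff leximax [13]).** A solution $S$ is *$\epsilon$-tradeoff leximax* if, whenever a solution $S'$ and a rank $i$ satisfy $u_{[i]}(S')>u_{[i]}(S)+\epsilon$, some $j<i$ has $u_{[j]}(S')<u_{[j]}(S)$.

For $\epsilon=0$ this is equivalent to being leximax [13].

A *welfare oracle* takes $w\in\mathbb R^m_{\ge0}$ and returns an outcome $C$ that maximizes $\langle w,u(C)\rangle$, together with $u(C)$. An oracle algorithm outputs a lottery over outcomes that the oracle has returned. For example, if outcomes are matchings and utilities are additive over edges, the oracle is a maximum-weight matching algorithm.

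An instance has *width* $\rho\ge1$ if all utilities lie in $[0,\rho]$ and some solution gives every group utility at least 1. The algorithm is given $\rho$, but not that solution.

## 3 Tolerant Approximations of Leximax Solutions

### 3.1 Definitions

**Definition 2 (Additive tolerance).** A solution $S$ is *additively $\epsilon$-tolerant leximax* if both of the following hold.

- **(a)** Whenever a solution $S'$ and a group $g$ satisfy $u_g(S')>u_g(S)+\epsilon$, some group $h$ has $u_h(S)\le u_g(S)+\epsilon$ and $u_h(S')<u_h(S)$.
- **(b)** There are constants $b_j\in[-\epsilon,\epsilon]$ such that $S$ is $\epsilon$-tradeoff leximax for the utilities $u_j+b_j$.

**Definition 3 (Multiplicative tolerance).** For nonnegative utilities, $S$ is *multiplicatively $\epsilon$-tolerant leximax* if both of the following hold.

- **(a)** Whenever $u_g(S')>(1+\epsilon)u_g(S)$, some group $h$ has $u_h(S)\le(1+\epsilon)u_g(S)$ and $u_h(S')<u_h(S)$.
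- **(b)** There are constants $b_j$ with $|b_j|\le\epsilon u_j(S)$ such that the utilities $\tilde u_j=u_j+b_j$ satisfy the following. Whenever $\tilde u_{[i]}(S')>(1+\epsilon)\tilde u_{[i]}(S)$, some $j<i$ has $\tilde u_{[j]}(S')<\tilde u_{[j]}(S)$.

**Example 4.** Property (a) does not follow from Definition 1. Let $1/\epsilon\ge2$ be an integer, and take groups with constant utilities $0,\epsilon,2\epsilon,\dots,1$. Add one group that receives 0 from outcome $C_0$ and 1 from outcome $C_1$. No lottery improves any rank of $C_0$ by more than $\epsilon$, so $C_0$ is $\epsilon$-tradeoff leximax. Yet the last group can gain 1 at no cost to anyone.

Nor does either property follow from being close to the leximax solution. Consider three outcomes with utilities $(\frac14,\frac12)$, $(\frac14-\delta,1)$ and $(\frac14-\delta,\frac12)$, for a tiny $\delta>0$. The first is leximax. The third is within $\delta$ of it, but violates both parts of Definition 2 for every $\epsilon<\frac12$.

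### 3.2 Certifying Tolerant Solutions

Fix an instance of width $\rho$ and a tolerance $0<\epsilon\le\frac12$. Let
$$\beta=\epsilon/4,\qquad Q=3m\rho/\epsilon .$$
We will use the inequality
$$\frac{2\epsilon}5-\frac{(m-1)\rho}{Q}>\frac1Q, \tag{1}$$
which holds because $(m-1)\rho+1\le m\rho=\epsilon Q/3$.

**Definition 5.** A vector $w\in\mathbb R^m_{>0}$ *certifies* $S$ if

- **(C1)** $u_j(S)\ge 2/5$ for all $j$;
- **(C2)** $w_h\le w_g/Q$ whenever $u_h(S)>(1+\beta)u_g(S)$;
- **(C3)** $\langle w,u(S')-u(S)\rangle\le\min_j w_j/Q$ for all solutions $S'$.

**Lemma 6.** *A certified solution is multiplicatively $\epsilon$-tolerant leximax.*

*Proof.* Write $u=u(S)$. Suppose that $S'$ and $g$ violate (a). By (C1), group $g$ gains more than $2\epsilon/5$. Every group $h$ that loses has $u_h>(1+\epsilon)u_g$, so its weight is at most $w_g/Q$, and it loses at most $\rho$. By (1), $\langle w,u(S')-u\rangle>w_g/Q$. This contradicts (C3).

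For (b), number the groups so that $w_1\ge\dots\ge w_m$, and let $z_j=u_{[j]}(S)$. By (C2), $u_g\le(1+\beta)u_h$ whenever $g\le h$. Hence at least $j$ groups have utility at most $(1+\beta)u_j$, and at least $m-j+1$ groups have utility at least $u_j/(1+\beta)$. Therefore
$$u_j/(1+\beta)\le z_j\le(1+\beta)u_j. \tag{2}$$
Set $b_j=z_j-u_j$. Then $|b_j|\le\beta u_j$ and $\tilde u(S)=z$.

Suppose that the sorted version $z'$ of some $\tilde u(S')$ has $z'_i>(1+\epsilon)z_i$ and $z'_j\ge z_j$ for all $j<i$. The shifts cancel in differences, so the rearrangement inequality gives
$$\langle w,u(S')-u\rangle=\langle w,\tilde u(S')-z\rangle\ge\sum_jw_j(z'_j-z_j).$$
Term $i$ exceeds $2\epsilon w_i/5$. If term $h$ is negative, then $h>i$ and
$$z_h>z'_h\ge z'_i>(1+\epsilon)z_i\ge(1+\beta)^3z_i.$$
By (2), this gives $u_h>(1+\beta)u_i$, so $w_h\le w_i/Q$. Since $z'_h>0$, term $h$ is at least $-\rho w_i/Q$. By (1), the sum exceeds $w_i/Q$, again contradicting (C3). ∎

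## 4 Solutions via Price Scaling

### 4.1 Problem Setting and Main Theorem

In *cohort selection* [13] there are $n$ candidates, and group $j$ has value $v_{ij}\ge0$ for candidate $i$. An outcome is a set $C$ of $k\ge1$ candidates, with $u_j(C)=\sum_{i\in C}v_{ij}$. We assume that every group values some candidate.

A lottery is represented by its marginals $x\in[0,1]^n$, which sum to $k$. As in [13], dependent rounding [21] samples a cohort of size exactly $k$ with these marginals. Let $N$ be $n+m$ plus the number of nonzero values, and let $\nu$ be the ratio of the largest to the smallest nonzero value. We count real arithmetic operations, including exponentials and logarithms, at unit cost.

**Theorem 7.** *Let $0<\epsilon\le\frac12$. There are deterministic algorithms with the following guarantees.*

*(i) For utilities in $[0,1]$, an additively $\epsilon$-tolerant leximax lottery is found with $O(\epsilon^{-4}\log^4(m/\epsilon))$ calls to a welfare oracle.*

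*(ii) For instances of width $\rho$, a multiplicatively $\epsilon$-tolerant leximax lottery is found with*
$$O\big(\min\{m,\rho\}\,\epsilon^{-4}\log^2(2\rho)\log^4(m\rho/\epsilon)\big)$$
*calls to a welfare oracle.*

*(iii) For cohort selection, the marginals of a multiplicatively $\epsilon$-tolerant leximax lottery are found with $O(N\epsilon^{-4}\log^7(N\nu/\epsilon))$ arithmetic operations.*

All three parts use one algorithm. We analyze it for an instance of width $\rho$, with $\beta$ and $Q$ as in Section 3.2.

### 4.2 Levels and Prices

Let
$$\eta=\epsilon/16,\qquad J=\lceil\log_{1+\eta}(4\rho)\rceil,\qquad B=2Q .$$
For $l=0,\dots,J$, define the *level* $\tau_l=\frac12(1+\eta)^l$ and the *price cap* $c_l=\tau_lB^{-l}$. There are $M=m(J+1)$ pairs $(j,l)$ of a group and a level. The *surplus* of a pair at a utility vector $u$ is
$$a_{jl}(u)=u_j/\tau_l-1 .$$
A *price vector* $y$ has entries $y_{jl}\in[0,c_l]$. It determines group weights and a welfare gap:
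$$w_j(y)=\sum_l\frac{y_{jl}}{\tau_l},\qquad \operatorname{gap}(S,y)=\max_{S'}\langle w(y),u(S')-u(S)\rangle\ge0 .$$

The next lemma isolates the two precisions. The gap must be exponentially small, but a price is unconstrained whenever its surplus is within $\eta$ of zero.

**Lemma 8.** *Suppose that a solution $S$ and a price vector $y$ satisfy*

- **(P1)** *$y_{jl}=0$ if $a_{jl}(u(S))\ge\eta$, and $y_{jl}=c_l$ if $a_{jl}(u(S))\le-\eta$;*
- **(P2)** *$\operatorname{gap}(S,y)\le B^{-J}/Q$.*

*Then $w(y)$ certifies $S$.*

*Proof.* Write $u=u(S)$ and $w=w(y)$. For a group $g$, let $l(g)$ be the least $l$ with $u_g\le(1-\eta)\tau_l$. It exists because $\tau_J\ge2\rho$. By (P1), $w_g\ge B^{-l(g)}\ge B^{-J}$. Thus $w$ is positive, and (P2) gives (C3).

If $u_h\ge(1+\eta)\tau_{l(g)}$, then $y_{hl}=0$ for all $l\le l(g)$. Hence
$$u_h\ge(1+\eta)\tau_{l(g)}\quad\Longrightarrow\quad w_h\le2B^{-l(g)-1}\le w_g/Q. \tag{3}$$

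Suppose that $l(g)=0$, and compare $S$ with a solution that gives every group at least 1. Group $g$ gains at least $\frac12$. A group that loses has $u_h>1$, so by (3) its weight is at most $w_g/Q$. By (1), this contradicts (C3).

So $l(g)\ge1$, and $u_g>(1-\eta)\tau_{l(g)-1}\ge2/5$, which is (C1). Moreover,
$$(1+\eta)\tau_{l(g)}<\frac{(1+\eta)^2}{1-\eta}\,u_g\le(1+4\eta)u_g=(1+\beta)u_g .$$
Together with (3), this gives (C2). ∎

### 4.3 The Scaling Algorithm

Set
$$K=\lceil\log_2(8m\rho QB^J)\rceil,\qquad \gamma=\frac1{3K},\qquad \kappa=\frac{2\ln(6M)}\eta,\qquad \theta=\frac{\gamma}{240\kappa^2}.$$
Note that $4\theta<\eta/2$. Since $J=O(\epsilon^{-1}\log(2\rho))$, we also have
$$K/\theta=720K^2\kappa^2=O\big(\epsilon^{-4}\log^2(2\rho)\log^4(m\rho/\epsilon)\big). \tag{4}$$

Let $\phi(\xi)=\cosh(\kappa\xi)/M$. This function satisfies
$$\phi''=\kappa^2\phi,\qquad \phi(\xi+\zeta)\le e^{\kappa|\zeta|}\phi(\xi). \tag{5}$$

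The algorithm maintains a lottery $S$, a total mass $\sigma$, a scale $R$, and a price vector $y$ called the *anchor*. The anchor and scale determine the price that a pair offers at surplus $a$:
$$\hat y_{jl}(a)=\min\big\{c_l,\ (y_{jl}-R\phi'(a))_+\big\}.$$

> **Algorithm 1: PriceScaling**
>
> **Input:** a starting lottery $S$.
>
> 1. Set $\sigma\gets1$ and $R\gets4m\rho$. Set $y_{jl}\gets c_l$ if $a_{jl}(u(S))<0$, and $y_{jl}\gets0$ otherwise.
> 2. Repeat until $K$ phases have ended:
>    - Choose an estimate $\bar u$ of $u(S)$, and set $\bar y_{jl}\gets\hat y_{jl}(a_{jl}(\bar u))$ for all pairs.
>    - Call the oracle on $w(\bar y)$ to obtain $C$. Then $\operatorname{gap}(S,\bar y)=\langle w(\bar y),u(C)-u(S)\rangle$.
>    - If $\operatorname{gap}(S,\bar y)\le\gamma R$, **end the phase**: set $y\gets\bar y$ and $R\gets R/2$.
>    - Otherwise, **move**: choose $d\in(0,\sigma]$, and set $S\gets\frac{\sigma S+dC}{\sigma+d}$ and $\sigma\gets\sigma+d$.
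> 3. Return $S$ and $y$.

We view a move as adding the mass $d$ continuously, and we call $t=\ln\sigma$ the *time*. Dots denote derivatives with respect to $t$. During a move,
$$\dot u(S)=u(C)-u(S). \tag{6}$$

An estimate $\bar u$ is *accurate* at $S$ if $|\bar u_j-u_j(S)|\le\theta(1+u_j(S))$ for all $j$. A run is *admissible* if each estimate is accurate when it is chosen and remains accurate throughout the move that uses it. Sections 4.4 and 4.5 give admissible choices of $\bar u$ and $d$.

**Lemma 9.** *In an admissible run, the time never exceeds $30K$. If the run terminates, its output satisfies (P1) and (P2).*

*Proof.* We first define the potential. Fix a pair and omit its subscripts. Its *penalty* is
$$\Phi(a)=\min_{\xi\in\mathbb R}\Big\{\phi(\xi)+\frac{y\,(a-\xi)_++(c-y)(\xi-a)_+}{R}\Big\}. \tag{7}$$
The set $I=\{\xi:0\le y-R\phi'(\xi)\le c\}$ is a compact interval containing 0. Let $\pi(a)$ be the point of $I$ nearest to $a$.

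The expression in (7) is convex in $\xi$. Its derivative is $\phi'(\xi)-y/R$ for $\xi<a$ and $\phi'(\xi)+(c-y)/R$ for $\xi>a$, so the minimum is attained at $\pi(a)$. Thus $\Phi$ equals $\phi$ on $I$ and continues along the tangent lines outside $I$. In particular,
$$\Phi(a)\ge\phi(\pi(a)),\qquad \Phi'(a)=\phi'(\pi(a))=\frac{y-\hat y(a)}R. \tag{8}$$

From now on, write $a=a_{jl}(u(S))$ and $\bar a=a_{jl}(\bar u)$, and let sums range over all pairs. The potential is
$$F=\frac{\operatorname{gap}(S,y)}R+\sum\Phi(a)\ \ge\ \sum\phi(\pi(a))\ \ge\ 0 .$$
Initially $\operatorname{gap}(S,y)\le2m\rho=R/2$, since every weight is at most 2. Taking $\xi=0$ in (7) shows that every initial penalty is at most $1/M$. So initially $F\le3/2$.

**Claim 10.** *Suppose that $F\le3$ and $\bar u$ is accurate. If $|a|<\eta$, then $|\bar a-a|\le4\theta$. If $|a|\ge\eta$, then $\pi(\bar a)=\pi(a)$; moreover, $\bar y=0$ when $a\ge\eta$, and $\bar y=c$ when $a\le-\eta$.*

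*Proof.* Since $\tau_l\ge\frac12$, accuracy gives $|\bar a-a|\le\theta(3+a)$. This proves the first statement.

From $\phi(\pi(a))\le3$ we get $|\pi(a)|\le\ln(6M)/\kappa=\eta/2$. If $a\ge\eta$, then $\pi(a)$ must be the right endpoint of $I$. Also $\bar a\ge\eta-4\theta>\eta/2$, so $\bar a$ lies to the right of $I$ as well. Hence $\pi(\bar a)=\pi(a)$ and $\bar y=0$. If $a\le-\eta$, then $\bar a\le-\eta+4\theta<-\eta/2$, and the same argument applies at the left endpoint. ◁

**Claim 11.** *Suppose that a phase starts at time $t_0$, lasts until at least time $t_1$, and has $F\le3$ on $[t_0,t_1]$. Then*
$$F(t_1)\le F(t_0)+\frac\gamma4-\frac\gamma4(t_1-t_0).$$

*Proof.* Within a phase, $y$, $R$ and $\pi$ are fixed. The derivative of $\operatorname{gap}(S,y)$ is $-\sum y\dot a$. By (6), $\sum\bar y\dot a=\operatorname{gap}(S,\bar y)$. So (8) gives
$$\dot F=-\frac1R\sum\hat y(a)\dot a=-\frac{\operatorname{gap}(S,\bar y)}R+\sum\frac{\bar y-\hat y(a)}R\,\dot a. \tag{9}$$
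At the start of a move, $\operatorname{gap}(S,\bar y)>\gamma R$. During the move this gap is proportional to $1/\sigma$, and $\sigma$ at most doubles. The first term on the right of (9) is therefore at most $-\gamma/2$.

For the second term, let $\chi(a)=\phi(\pi(a))$ if $|a|<\eta$, and $\chi(a)=0$ otherwise. The map $\pi$ is 1-Lipschitz. By (5), (8) and Claim 10,
$$\frac{|\bar y-\hat y(a)|}R=|\phi'(\pi(\bar a))-\phi'(\pi(a))|\le4\theta\kappa^2e^{4\kappa\theta}\chi(a)\le\frac\gamma{48}\chi(a).$$

A surplus can rise quickly, but it cannot fall quickly. Indeed, $u(C)\ge0$ and (6) give $\dot a\ge-(1+a)$. Hence $|\dot a|\le\dot a+4$ wherever $\chi(a)\ne0$, and
$$\int_{t_0}^{t_1}\chi(a)|\dot a|\,dt\le\int_{a(t_0)}^{a(t_1)}\chi(\xi)\,d\xi+4\int_{t_0}^{t_1}\chi(a)\,dt .$$
The support of $\chi$ has length less than 1, the map $\pi$ is monotone, and $\phi$ is convex. So the first integral on the right is at most $\phi(\pi(a(t_0)))+\phi(\pi(a(t_1)))$.

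Summed over all pairs, the right side is at most $6+12(t_1-t_0)$, because $F\le3$. The second term of (9) therefore integrates to at most $\frac\gamma4(1+t_1-t_0)$, and the claim follows. ◁

The next claim is what makes precision cheap. Halving the scale hardly raises the potential, because the new anchor absorbs the current prices.

**Claim 12.** *If $F\le3$ just before a phase ends, then ending the phase increases $F$ by at most $9\gamma/4$.*

*Proof.* The new gap term is $\operatorname{gap}(S,\bar y)/(R/2)\le2\gamma$. We bound each new penalty by choosing a $\xi$ for which the fraction in (7), with anchor $\bar y$, vanishes. Here $\pi$ still refers to the old anchor and scale.

If $|a|\ge\eta$, take $\xi=\pi(a)$. The fraction vanishes by Claim 10.

If $|a|<\eta$, take $\xi=\pi(\bar a)+a-\bar a$, so that $a-\xi=\bar a-\pi(\bar a)$. This difference is positive only if $\bar y=0$ and negative only if $\bar y=c$. So the fraction again vanishes.

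In both cases $|\xi-\pi(a)|\le8\theta$. By (5), the new penalties sum to at most
$$e^{8\kappa\theta}\sum\phi(\pi(a))\le(1+16\kappa\theta)F\le F+\gamma/4,$$
where $F$ is the old potential. ◁

By Claims 11 and 12, as long as $F$ has stayed at most 3 we have
$$F\le\frac32+\frac52\gamma K-\frac{\gamma t}4\le\frac52-\frac{\gamma t}4 .$$
This bound also holds immediately after a phase ends, and $F$ is continuous within phases. So $F$ never reaches 3, and the bound holds throughout the run. Since $F\ge0$, we get $t\le10/\gamma=30K$.

The returned price vector is the last $\bar y$, so Claim 10 gives (P1). In the last phase, $R=8m\rho\,2^{-K}\le B^{-J}/Q$, so the stopping test gives (P2). ∎

By Lemmas 6, 8 and 9, every admissible run that terminates returns a multiplicatively $\epsilon$-tolerant leximax lottery. It remains to choose the estimates and the step sizes.

### 4.4 Implementation with a Welfare Oracle

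*Proof of Theorem 7(ii).* Start from any outcome returned by the oracle. In each iteration take $\bar u=u(S)$ and
$$d=\theta\sigma\cdot\min\Big\{1,\ \min_j\frac{1+u_j(S)}{1+u_j(C)}\Big\}.$$
Consider the $m+1$ increasing quantities $\sigma$ and $V_j=\sigma(1+u_j(S))$. A move multiplies each of them by at most $1+\theta$, and one of them by exactly $1+\theta$. During the move, $(1+\bar u_j)/(1+u_j(S))$ therefore stays between $(1+\theta)^{-1}$ and $1+\theta$. So the run is admissible.

By Lemma 9, all these quantities stay in $[1,(1+\rho)e^{30K}]$. Since $\ln(1+\rho)\le K$, there are $O(mK/\theta)$ moves. Also $d\ge\theta\sigma/(1+\rho)$, so there are $O(\rho K/\theta)$ moves. Only $K$ iterations are not moves, and the bound follows from (4). ∎

*Proof of Theorem 7(i).* The utilities $1+u_j$ have width 2 and the same welfare oracle. Apply part (ii) to them with tolerance $\epsilon/3$. The resulting shifts have size at most $2\epsilon/3$. All utilities of the returned solution, shifted or not, are then at most 3. A factor of $1+\epsilon/3$ therefore adds at most $\epsilon$ to any of them, so each part of Definition 3 implies the corresponding part of Definition 2. ∎

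In particular, every instance with utilities in $[0,1]$ has an additively $\epsilon$-tolerant leximax lottery supported on $O(\epsilon^{-4}\log^4(m/\epsilon))$ outcomes.

### 4.5 Cohort Selection in Nearly Linear Time

Recomputing all utilities after every move would be too slow when the width is large. We instead recompute a quantity only when it has grown by a fixed factor.

*Proof of Theorem 7(iii).* Multiply all values by a common factor so that the smallest nonzero value is $n/k$. This does not affect Definition 3. The uniform lottery, with $x_i=k/n$, now gives every group at least 1, and the instance has width $\rho=n\nu$. We start from this lottery.

*Estimates.* Let $X_i=\sigma x_i$. A move adds $d$ to $X_i$ for each $i\in C$ and leaves the other entries unchanged. We keep copies $\bar\sigma$ of $\sigma$ and $\bar X_i$ of $X_i$. We also maintain $U_j=\sum_iv_{ij}\bar X_i$ and keep a copy $\bar U_j$ of it.

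A copy is *refreshed* to the value of its original as soon as the original is at least $1+\theta/2$ times the copy. Each move continues until $\bar\sigma$ or some $\bar X_i$ is due for a refresh, so $d\le\sigma$. We use the estimate $\bar u_j=\bar U_j/\bar\sigma$. Throughout each iteration,
$$(1+\theta/2)^{-2}\le\bar u_j/u_j(S)\le1+\theta/2,$$
so the run is admissible.

All originals are nondecreasing. Since $k/n\le X_i\le\sigma$, Lemma 9 shows that each grows by a total factor of at most $ne^{30K}$. As $\ln n\le K$, each copy is refreshed $O(K/\theta)$ times. Every move ends in a refresh, so the run terminates.

*Weights.* By Claim 10, $\bar y_{jl}=0$ when $a_{jl}(\bar u)\ge2\eta$, and $\bar y_{jl}=c_l$ when $a_{jl}(\bar u)\le-2\eta$. For a given group, only $O(1)$ levels fall between these cases. We can therefore compute $w_j(\bar y)$ in $O(\log J)$ operations, using binary search and precomputed suffix sums of $B^{-l}$.

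*The oracle.* A best cohort consists of $k$ candidates with the largest scores $s_i=\sum_jw_j(\bar y)v_{ij}$. We keep the members and nonmembers of $C$ in two heaps ordered by score. A change to one score requires at most one swap between the heaps.

We store $X_i-\sigma$ for members and $X_i$ for nonmembers. These numbers do not change during a move, and they give any $X_i$ in constant time. A third heap holds, for each member, the value of $\sigma$ at which its copy is next due.

Finally,
$$\operatorname{gap}(S,\bar y)=\sum_{i\in C}s_i-\frac1\sigma\sum_is_iX_i .$$
We maintain both sums. A move adds $d\sum_{i\in C}s_i$ to the second one, and a score change or a swap affects $O(1)$ terms. Thus each move and each score change costs $O(\log N)$ operations.

*Total cost.* Refreshing $\bar X_i$ updates one sum $U_j$ for each nonzero value of candidate $i$. Refreshing $\bar U_j$ updates one weight, and one score for each nonzero value of group $j$. When $\bar\sigma$ is refreshed or a phase ends, we update all weights and scores; this happens $O(K/\theta)$ times. Writing the anchors costs $O(KM)=O(mK/\theta)$ in total.

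The whole run therefore takes $O(N\log(N+J)\cdot K/\theta)$ operations. By (4) with $\rho=n\nu$, this is the stated bound. ∎

### 4.6 Lower Bounds for Exact and Unshifted Solutions

An oracle algorithm makes at least as many calls as there are outcomes in the support of its output. We use this to show that the relaxations in Theorem 7 are needed.

First take $k=1$ and $m$ candidates, where group $j$ has value 1 for candidate $j$ and 0 for the others. The leximax lottery is uniform, so exact leximax needs $m$ calls.

Next take $s=\min\{m,\lfloor\rho\rfloor\}$ candidates. Let each group value exactly one of them, at $s$, with every candidate valued by some group. This instance has width $\rho$. A group with utility zero would violate Definition 3(a), so every tolerant lottery has support $s$. The factor $\min\{m,\rho\}$ in Theorem 7(ii) is therefore necessary.

The shifts are necessary as well.

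**Theorem 13.** *For every integer $r\ge16$ there is a cohort selection instance with $k=1$, values in $[0,1]$, and $m=O(r^7)$ groups in which every $\frac1{40}$-tradeoff leximax lottery has support larger than $r/16$.*

*Proof.* We construct utilities in $[-2,6]$ and show that no lottery with support at most $r/16$ is $\frac15$-tradeoff leximax. The map $u\mapsto(u+2)/8$ then gives the theorem.

Let $T=72r^2$ and $D=rT+1$. The candidates are the pairs $(i,t)\in[r]\times\{0,\dots,T\}$. A lottery has marginals $q$ on the first coordinate and $p$ on the second, and every pair of marginals is attainable. Put $\mu=\sum_ttp_t/T$. There are three families of groups.

| Family | Index | Copies of each | Utility |
|---|---|---|---|
| $\mathcal G_1$ | $(i,\ell)\in[r]\times[T]$ | $1$ | $\sqrt{\ell/(2r^2)}-q_i-\mu$ |
| $\mathcal G_2$ | $(t,\ell)\in\{0,\dots,T\}\times[T]$ | $D$ | $\mu+p_t/\ell$ |
| $\mathcal G_3$ | $t\in[T]$ | $D$ | $3+\sum_{s\ge t}p_s$ |

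These utilities are affine in the lottery, so they are expectations of candidate values. They lie in $[-2,6]$, $[0,2]$ and $[3,4]$, respectively. There are $O(r^7)$ groups, and $|\mathcal G_1|<D$.

The idea is that spreading out a sparse $q$ lets $\mathcal G_1$ absorb a small increase in $\mu$. The other two families turn that increase into a large gain at some rank.

Let $\operatorname{cnt}_S(\tau)$ be the number of groups with utility at most $\tau$ under $S$. A superscript restricts the count to one family. Fix $S$ with support at most $r/16$. Primes refer to another lottery $S'$.

**Claim 14.** *If $q'$ is uniform and $\mu'\le\mu+2/T$, then $\operatorname{cnt}^1_{S'}(\tau)\le\operatorname{cnt}^1_S(\tau)$ for all $\tau\le4$.*

*Proof.* For $\tau\le4$,
$$\operatorname{cnt}^1_S(\tau)=\sum_i\big\lfloor2r^2(\tau+\mu+q_i)_+^2\big\rfloor .$$
Put $z=\tau+\mu+1/r$ and $\delta=2/T$. The same formula gives $\operatorname{cnt}^1_{S'}(\tau)\le2r^3(z+\delta)_+^2$, so we may assume $z>-\delta>-1/r$.

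Let $Z=\sum_i(\tau+\mu+q_i)_+^2$. If $z\ge1/r$, then $Z=rz^2+\|q\|_2^2-1/r$, and $\|q\|_2^2\ge16/r$. If $|z|<1/r$, then $\tau+\mu\ge-2/r$, so the numbers $\tau+\mu+q_i$ sum to at least $7/8$ over the support of $q$. Cauchy–Schwarz then gives $Z\ge12/r$.

In both cases $Z\ge rz^2+11/r$. Since $2z+\delta\le12$ and $24r^3\delta<r$, we conclude that
$$\operatorname{cnt}^1_S(\tau)\ge2r^2Z-r\ge2r^3z^2+21r\ge2r^3(z+\delta)^2 .$$
◁

**Claim 15.** *If $p'$ is the image of $p$ under a map from $\{0,\dots,T\}$ to itself, and $\mu'\ge\mu+1/T$, then $\operatorname{cnt}^2_{S'}(\tau)\le\operatorname{cnt}^2_S(\tau)$ for all $\tau$.*

*Proof.* We count the groups of $\mathcal G_2$ with utility at least $\mu+h$. If $h\le1/T$, all of them qualify under $S'$. If $h>1/T$, the count is $D\sum_t\lfloor p_t/h\rfloor$ under $S$ and at least $D\sum_t\lfloor p'_t/h\rfloor$ under $S'$. The second number is no smaller, because the floor function is superadditive. So no entry of the sorted utility vector of $\mathcal G_2$ decreases. ◁

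To show that $S$ is not $\frac15$-tradeoff leximax, it suffices to find $S'$ and $\tau^*$ with
$$\operatorname{cnt}_{S'}(\tau)\le\operatorname{cnt}_S(\tau)\ \text{ for all }\tau\le\tau^*,\qquad \operatorname{cnt}_{S'}(\tau^*+\tfrac15)<\operatorname{cnt}_S(\tau^*). \tag{10}$$
Indeed, rank $\operatorname{cnt}_S(\tau^*)$ then gains more than $\frac15$, and no lower rank loses. We distinguish three cases.

*Case 1: $\mu\ge\frac14$.* Under every lottery, the smallest utility is $1/(\sqrt2\,r)-\max_iq_i-\mu$, since this number is negative. Keeping $q$ and moving all of $p$ to $t=0$ raises it by $\mu>\frac15$. This violates Definition 1 at the first rank.

*Case 2: $\mu<\frac14$ and $\max_tp_t\le\frac12$.* Let $q'$ be uniform, and let $p'$ be the point mass at $\lceil T\mu\rceil+1$. Then $\mu'-\mu\in[1/T,2/T]$, so both claims apply.

Take $\tau^*=\mu+\frac12$. Since $\tau^*+\frac15<1$, the family $\mathcal G_3$ plays no role in (10). Under $S$, all of $\mathcal G_2$ has utility at most $\tau^*$. Under $S'$, at least $D$ of its groups have utility at least 1. Hence
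$$\operatorname{cnt}_{S'}(\tau^*+\tfrac15)\le|\mathcal G_1|+|\mathcal G_2|-D<|\mathcal G_2|\le\operatorname{cnt}_S(\tau^*),$$
and (10) holds.

*Case 3: $\mu<\frac14$ and $p_t>\frac12$ for some $t$.* Then $t<T/2$. Let $q'$ be uniform, and obtain $p'$ by moving the mass at $t$ to $t+2$. Now $\mu'-\mu=2p_t/T\in[1/T,2/T]$, so both claims apply. No group of $\mathcal G_3$ loses.

Take $\tau^*=3+\sum_{s>t}p_s\le4$. Under $S$, every group of $\mathcal G_3$ with index at least $t+1$ has utility at most $\tau^*$. Under $S'$, those with index at most $t+1$ have utility greater than $\tau^*+\frac12$. Hence
$$\operatorname{cnt}_{S'}(\tau^*+\tfrac15)\le|\mathcal G_1|+|\mathcal G_2|+D(T-t-1)<|\mathcal G_2|+D(T-t)\le\operatorname{cnt}_S(\tau^*),$$
and (10) holds again. ∎

## 5 Discussion and Future Work

For lotteries, a tradeoff guarantee for every group costs little more than a guarantee for the worst-off group alone. For fixed $\epsilon$, polylogarithmically many welfare maximizations suffice once groups with nearly equal utilities may be ranked in either order. Insisting on their exact order raises the number to a power of $m$.

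Theorem 13 concerns support size and oracle calls. It does not rule out a nearly linear time algorithm for the unshifted Definition 1 on explicit inputs, and that question remains open. We also do not know whether the factor $\epsilon^{-4}$ can be reduced to the $\epsilon^{-2}$ that suffices for maximin.

Finally, our potential measures the welfare gap against the true optimum, so the analysis does not cover oracles with a constant approximation factor. Such oracles arise for submodular cohort utilities, and it would be useful to know which tradeoff guarantees can be computed quickly in that setting.
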